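\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\low}[1]{{\underline{#1}}}
\def\qset{\mathcal Q}
\def\pset{\mathcal P}
\def\Eexp{\mathcal E_{\rm exp}}
\def\Elin{\mathcal E_{\rm lin}}
\let\le\leqslant
\let\ge\geqslant

\begin{document}
\title{The worst-case errors of the grid methods for imprecise continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-case errors of the grid methods}
\institute{}
\maketitle

\begin{abstract}
The imprecise Kolmogorov backward equation is usually solved on a grid. A minimizing rate matrix $Q$ is found at each grid point, and the solution is advanced either by $e^{\delta Q}$ or by $I+\delta Q$. For rates bounded by one, the general error guarantees for both methods are of order $\delta T$, where $\delta$ is the step and $T$ the time horizon.

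We determine the true worst-case errors, over all finite state spaces, up to absolute constants. They are $\min\{1,\delta^2\log T\}$ for the exponential method and $\min\{1,\delta\sqrt{\log T}\}$ for the linear method, so the first is the square of the second. No ergodicity or smoothness is assumed, and the bounds do not depend on the number of states or of normal cones. Both logarithms are caused by imprecision. We also show that no deterministic method that accesses the rates only through minimizations has order higher than two.

\keywords{Imprecise Markov chain in continuous time \and Matrix exponential \and Error bound \and Semiconcavity \and Coupling.}
\end{abstract}

\section{Introduction}
Lower expectations for an imprecise Markov chain in continuous time are obtained from a non-linear version of the Kolmogorov backward equation \cite{skulj15,debock,krak}. Evaluating its right-hand side requires a minimization over a convex set of rate matrices. These minimizations dominate the cost of a computation, so it matters how many are needed for a given accuracy.

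Two grid methods use one minimization per step. The \emph{exponential method} of \v{S}kulj \cite{skulj15} applies the exponential of the minimizing matrix. The \emph{linear method} \cite{krak,erreygers} applies its first order Taylor polynomial. In \cite{skulj20}, \v{S}kulj exploits the fact that the exponential step is exact while the solution stays in one normal cone. Without information about the cones, his estimate for the uniform grid is of order $\delta T$. This agrees with the estimate of Erreygers and De Bock \cite{erreygers} for the linear method, and he concludes that the two methods produce essentially the same error. The growth in $T$ can be removed for ergodic chains, at the price of a model-dependent coefficient of ergodicity \cite{erreygers}. Observed errors are often much smaller than the guarantees \cite{troffaes,erreygers}.

In this paper we ask whether the matrix exponential retains an advantage when nothing is known about the cones, so that the solution may change its cone at every step. We show that it does, by finding the worst-case errors of both methods. For rates bounded by one and gambles with values in $[0,1]$, they are
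\[
\Eexp\asymp\min\{1,\delta^2\log T\},\qquad \Elin\asymp\min\{1,\delta\sqrt{\log T}\}.
\]
A small error $\varepsilon$ therefore takes of the order of $T\sqrt{\log T/\varepsilon}$ exponential steps, or $T\sqrt{\log T}/\varepsilon$ linear steps. The earlier general bounds require $T^2/\varepsilon$ steps in both cases. For a precise chain, the exponential method is exact, and the error of the linear method is at most $\delta$ for all $T$, by the Poisson approximation of the binomial law \cite{barbour}. Thus the logarithms are an effect of imprecision.

The same equation governs continuous-time Markov decision processes. There, Fearnley et al.\ \cite{fearnley} obtain errors of order $\delta^kT$ with schemes that follow all switches of the minimizer inside each step. The cost of such a step grows with the number of extreme points. Where the right-hand side is smooth, the exponential method is the exponential Rosenbrock--Euler method, which is known to have order two \cite{hochbruck}. That analysis uses derivatives which do not exist at the boundaries of normal cones. Rates for general Nisio semigroups are given in \cite{blessing}. Holding a single action fixed across jumps, rather than a whole matrix, is a different approximation, whose loss is in general of first order \cite{zhong}. We know of no earlier bound, for either grid method, that grows logarithmically in $T$ without assumptions on the model.

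Section~\ref{s-setting} introduces the methods and states the main theorem. In Section~\ref{s-curv} we bound the curvature of the approximate solution. Sections~\ref{s-exp} and~\ref{s-lin} contain the error estimates for the two methods. In Section~\ref{s-ex} we construct examples that attain these estimates, and an example showing that order two cannot be exceeded.

\section{Imprecise Markov chains and grid methods}\label{s-setting}
\subsection{Imprecise transition rate matrices}
The state space is finite, with $m$ elements, and gambles are vectors in $\RR^m$. We write $\|f\|$ for the maximum norm and $\|f\|_v=\max f-\min f$. Inequalities and minima are componentwise, and numbers are identified with constant gambles. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

An \emph{imprecise $Q$-matrix} is a non-empty compact convex set $\qset$ of transition rate matrices with separately specified rows. For every $f$, the minimum $\low Qf=\min_{Q\in\qset}Qf$ is then attained by a single matrix. The backward equation is
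\begin{equation}\label{eq-ode}
\dot h(t)=\low Qh(t),\qquad h(0)=f.
\end{equation}
It has a unique solution $h(t)=\low T_tf$. The operators $\low T_t$ form a semigroup, are monotone and non-expansive in the maximum norm, and satisfy $\low T_tf\le e^{tQ}f$ for all $Q\in\qset$ \cite{skulj15,debock,krak}.

We choose the unit of time so that $|Q_{kk}|\le1$ for all $Q\in\qset$ and all $k$. Then $\pset=I+\qset$ consists of stochastic matrices, and we put $\low P=I+\low Q$. Equation \eqref{eq-ode} is equivalent to its uniformized form
\begin{equation}\label{eq-volterra}
h(t)=e^{-t}f+\int_0^te^{-\sigma}\low Ph(t-\sigma)\dd\sigma .
\end{equation}
We fix a Borel map $t\mapsto P(t)\in\pset$ with $P(t)h(t)=\low Ph(t)$.

\subsection{Grid methods}
Let $0<\delta\le 1$ and $t_n=n\delta$. The horizon $T>0$ is always a grid point. The exponential method starts from $u(0)=f$, picks any $Q_n\in\qset$ with $Q_nu(t_n)=\low Qu(t_n)$, and sets
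\[
u(t)=e^{(t-t_n)Q_n}u(t_n),\qquad t_n\le t\le t_{n+1}.
\]
We write $P_n=I+Q_n$. The linear method is
\[
v(0)=f,\qquad v(t_{n+1})=v(t_n)+\delta\low Qv(t_n).
\]
The functions $h,u,v$ take values between $\min f$ and $\max f$, and $h\le u$.

Let $\Eexp(\delta,T)$ and $\Elin(\delta,T)$ be the suprema of $\|u(T)-h(T)\|$ and $\|v(T)-h(T)\|$ over all $m$, all $\qset$ as above, all $f$ with $\|f\|_v\le1$, and all choices of minimizers.

\begin{theorem}\label{thm-main}
For all $\delta\le1/100$ and $T\ge2$,
\begin{align}
c\min\{1,\delta^2\log T\}&\le\Eexp(\delta,T)\le C\min\{1,\delta^2\log T\},\label{eq-main-exp}\\
c\min\{1,\delta\sqrt{\log T}\}&\le\Elin(\delta,T)\le C\min\{1,\delta\sqrt{\log T}\}.\label{eq-main-lin}
\end{align}
The lower bounds hold with polyhedral sets $\qset$, however ties between minimizers are broken.
\end{theorem}

For a general model, let $\lambda=\max_{Q,k}|Q_{kk}|$, which is $\|\qset\|/2$ in the notation of \cite{skulj20}. All upper bounds below apply after replacing $(\delta,T)$ by $(\lambda\delta,\lambda T)$ and multiplying by $\|f\|_v$.

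\section{Curvature of the approximate solution}\label{s-curv}
\subsection{Semiconcavity}
We call a function $F$ of time \emph{$M$-concave} if every component of $F(t)-Mt^2/2$ is concave. This property is preserved by averages and minima, and hence by stochastic matrices and by $\low P$.

Inside a step we have $\ddot u(t)=e^{(t-t_n)Q_n}Q_n^2u(t_n)$. At a grid point the derivative can only jump down, because $Q_nu(t_n)\le Q_{n-1}u(t_n)$. This proves the following.

\begin{lemma}\label{lem-concave}
If $Q_n^2u(t_n)\le M$ for all $n\ge0$, then $u$ is $M$-concave on $[0,\infty)$.
\end{lemma}

For $0\le f\le1$ we may take $M=2$. Long horizons call for a bound that decays in time.

\subsection{Decay of the curvature}
A positive function $F$ is \emph{multiplicatively convex} if $\log F$ is a convex function of $\log t$. Such functions are closed under positive combinations and maxima. By a theorem of Montel they are also closed under integration from zero (see \cite{niculescu}). The next proof is a version of Montel's argument in which the maximum is only updated at the grid points. The resulting estimate is an analogue of the Li--Yau inequality \cite{liyau}.

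\begin{proposition}\label{prop-liyau}
Let $\delta\le1/100$ and $0\le f\le1$. Then, for every grid point $t_n\ge1$,
\[
Q_n^2u(t_n)\le\frac2{t_n},\qquad \|\low Qu(t_n)\|\le\frac3{\sqrt{t_n}}.
\]
\end{proposition}
\begin{proof}
Put $W(s)=e^s(2-u(s))$, so that $e^s\le W(s)\le2e^s$. On $[t_n,t_{n+1}]$ we have $\dot W=P_nW$. The matrix $P_n$ maximizes $PW(t_n)$ over $\pset$, and $\dot W$ can only jump up. We show that all components of $W$ are multiplicatively convex on $(0,\infty)$.

\emph{Propagation inside a step.} Let $\theta=s\frac{\rm d}{{\rm d}s}$. A smooth positive $F$ is multiplicatively convex if and only if $F\,\theta^2F\ge(\theta F)^2$, that is, $(\theta-x)^2F\ge0$ for all $x\in\RR$. On $[t_n,t_{n+1}]$ the analytic functions $V_x=(\theta-x)^2W$ satisfy $\dot V_x=P_nV_{x-1}$. Therefore
\[
V_x(s)=\sum_{j\ge0}\frac{(s-t_n)^j}{j!}P_n^jV_{x-j}(t_n+).
\]
It thus suffices to prove $V_x(t_n+)\ge0$ for all $x$, assuming that $W$ is multiplicatively convex on $(0,t_n]$. For $n=0$ we have $V_x(0)=x^2W(0)\ge0$.

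\emph{The condition at a grid point.} Let $t=t_n>0$ and fix a state $k$. Define
\[
Y_j(s)=[P_jW(s)]_k,\qquad \alpha=t\,\frac{[P_n^2W(t)]_k}{Y_n(t)},\qquad \pi(s)=Y_n(t)\Big(\frac st\Big)^\alpha .
\]
Then $t/2\le\alpha\le2t$. At $t+$ we have $\theta W_k=tY_n(t)$ and $\theta^2W_k=(1+\alpha)tY_n(t)$. So we must show that $W_k(t)\ge tY_n(t)/(1+\alpha)$. Equivalently, $\Delta(t)\ge0$, where
\[
\Delta(s)=W_k(s)-\int_0^s\pi(\sigma)\dd\sigma .
\]
For $t\le1/2$ this follows from $tY_n(t)\le e^t$. Assume now $t>1/2$.

Each $Y_j$ is multiplicatively convex on $(0,t]$, and $t\dot Y_n(t-)/Y_n(t)\le\alpha$. Hence $\pi\le Y_n$ on $(0,t]$. As $Y_j(t_j)\ge Y_n(t_j)$, the numbers $\ell_j=\log(Y_j(t_j)/\pi(t_j))$, $1\le j\le n$, are non-negative.

Let $i$ be the largest index with $t_{i+1}\le t/8$. Then $t_i>t/8-2\delta>t/12$. For $i<j<n$ it follows that
\[
\pi(t_{j+1})/\pi(t_{j-1})\le e^{2\delta\alpha/t_i}\le e^{48\delta}<2 .
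\]
The function $\log(Y_j/\pi)$ is convex in $\log s$. It equals $\ell_j$ at $t_j$ and is at most $\ell_{j-1}$ at $t_{j-1}$. Let $s=t_j+x\delta$ with $0\le x\le1$. Since $\log(s/t_j)\le x\log(t_j/t_{j-1})$, convexity gives $\log(Y_j(s)/\pi(s))\ge\ell_j-x\ell_{j-1}$. Consequently,
\[
\dot\Delta(s)=Y_j(s)-\pi(s)\ge\pi(s)(\ell_j-x\ell_{j-1})\ge\pi(t_j)\ell_j-2x\,\pi(t_{j-1})\ell_{j-1}.
\]
After integration over the steps $j=i+1,\dots,n-1$, the right-hand sides telescope:
\[
\Delta(t)\ge\Delta(t_{i+1})-\delta\pi(t_i)\ell_i .
\]
At $s=t_{i+1}$ we have $\int_0^s\pi=s\pi(s)/(1+\alpha)\le e^s/2$, so $\Delta(s)\ge e^s/2$. Also $\delta\pi(t_i)\ell_i\le\delta Y_i(t_i)\le2\delta e^s$. Hence $\Delta(t)\ge0$, which completes the induction.

\emph{Conclusion.} With $w=2-u_k$, the inequality $\theta^2\log W_k\ge0$ reads
\[
t+t\,\dot w/w+t^2\ddot w/w\ge t^2(\dot w/w)^2 .
\]
On $[t_n,t_{n+1}]$ we have $w+\dot w=2-[P_nu]_k\le2$. So $\ddot u(t+)\le2/t$ for all $t>0$, which gives the first claim. Moreover, $u$ is $(4/t)$-concave on $[t/2,\infty)$. For $t\ge1$ and $d=\pm\sqrt t/2$ we obtain $0\le u(t+d)\le1+d\,\dot u(t+)+1/2$. This gives the second claim. \qed
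\end{proof}

\section{Error estimation for the exponential method}\label{s-exp}
Equation \eqref{eq-volterra} describes a chain that jumps after exponential waiting times. We will see that $u$ almost satisfies one half of such an equation, with slightly different waiting times. The error is then estimated by coupling the two clocks.

In Sections~\ref{ss-exact}--\ref{ss-block}, $f$ is any gamble, $\delta\le1$, and $L,M\ge0$ satisfy
\begin{equation}\label{eq-LM}
\|\low Qf\|\le L,\qquad Q_n^2u(t_n)\le M\quad\text{for all }n\ge0 .
\end{equation}
We denote by $E$ an exponential random variable with mean one.

\subsection{The exact solution}\label{ss-exact}
For $t\le0$ we set
\[
h(t)=u(t)=f+tQ_0f+\tfrac12t^2Q_0^2f .
\]
Let $y=h+\dot h$ on $\RR$, so that $y=\low Ph$ on $[0,\infty)$. Let $z=\low Pu$ on $[0,\infty)$ and $z=y$ on $(-\infty,0]$. Integration by parts gives
\begin{equation}\label{eq-renewal}
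h(t)=\EE\,y(t-E),\quad \dot h(t)=\EE\,\dot y(t-E),\quad u(t)=\EE\,(u+\dot u)(t-E).
\end{equation}
We take $\dot y$ and $\ddot h=\dot y-\dot h$ to be left derivatives.

\begin{lemma}\label{lem-exact}
The function $y$ is $M$-concave on $\RR$. For almost every $t>0$,
\begin{equation}\label{eq-envelope}
\dot y(t)=P(t)\dot h(t),\qquad \ddot y(t)\le P(t)\ddot h(t).
\end{equation}
Moreover, $\|\dot h\|\le L$ on $[0,\infty)$ and $\|\ddot h\|\le2L$ on $\RR$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of $M$-concave functions on $\RR$ that agree with $h$ on $(-\infty,0]$. It contains the quadratic polynomial above. For $g\in\mathcal C$, let $y_g=\low Pg$ on $[0,\infty)$ and $y_g=y$ on $(-\infty,0]$. This function is continuous and $M$-concave on both half-lines. Since $P_0f=\low Pf$,
\[
\dot y_g(0+)\le P_0\dot g(0+)\le P_0Q_0f=\dot y_g(0-).
\]
So $y_g$ is $M$-concave on $\RR$, and $t\mapsto\EE\,y_g(t-E)$ belongs to $\mathcal C$. On $[0,\infty)$ this map of $\mathcal C$ into itself is the Picard iteration for \eqref{eq-volterra}. Hence $h\in\mathcal C$, and $y=y_h$ is $M$-concave.

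The function $s\mapsto P(t)h(s)-y(s)$ is non-negative for $s>0$ and vanishes at $s=t$. This gives \eqref{eq-envelope} wherever $h$ and $y$ have second order expansions, which is almost everywhere. Non-expansiveness gives $\|\dot h(t)\|\le\|\dot h(0)\|\le L$ for $t\ge 0$. Finally, $\ddot h$ is left-continuous, equals $(P(t)-I)\dot h$ for almost all $t>0$, and equals $Q_0^2f$ for $t\le0$. \qed
\end{proof}

By the lemma, $\mu=M\dd t-{\rm d}\dot y$ is a vector of non-negative measures. Let $\mu_t$ be its image under $s\mapsto t-s$, restricted to $(0,\infty)$. Thus
\begin{equation}\label{eq-mu}
\dot y(t-\sigma)=\dot y(t)+\mu_t((0,\sigma])-M\sigma .
\end{equation}
Define the non-negative functions
\[
a(t)=\int e^{-\sigma}\mu_t({\rm d}\sigma),\qquad b(t)=\int\sigma e^{-\sigma}\mu_t({\rm d}\sigma)=\EE\,a(t-E).
\]
From \eqref{eq-renewal}, \eqref{eq-mu} and $\EE[E-1;E\ge\sigma]=\sigma e^{-\sigma}$ we get
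\begin{equation}\label{eq-ab}
a(t)=M-\ddot h(t),\qquad b(t)=M+\EE[(E-1)\dot y(t-E)].
\end{equation}
In particular $a,b\le2L+M$. The singular part of $\mu$ is non-negative, so \eqref{eq-envelope} implies
\begin{equation}\label{eq-super}
\mu\ge P(t)a(t)\dd t\quad\text{on }(0,\infty).
\end{equation}

\subsection{A random clock on the grid}
\begin{lemma}\label{lem-clock}
There is a random variable $\xi\in\{\delta,2\delta,\dots\}$, coupled with $E$, with the following properties, where $\zeta=E-\xi$.
\begin{enumerate}[(i)]
\item $\EE\zeta=0$ and $\EE\zeta^2\le3\delta^2$.
\item $\EE[\zeta\,\dot y(t-E)]\le\delta^2(a(t)+b(t))$ for all $t$.
\item $u(t_n)\le\EE\,z(t_n-\xi)+M\delta^2$ for all $n\ge1$.
\item The number of independent copies of $\xi$ needed for their sum to reach $T$ has mean at most $1+T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=(1-\delta)e^\delta$. Then $0\le1-\beta=\sum_{j\ge2}(j-1)\delta^j/j!\le\delta^2$. With probability $1-\beta$, independently of $E$, put $\xi=\delta$. Otherwise obtain $\xi$ by rounding $\max\{E,\delta\}$ at random to a neighbouring grid point, without bias. Thus $\EE[\xi\mid E]=\delta+\beta(E-\delta)_+$. For $j\ge2$, the probabilities $\PP(\xi=j\delta)$ form a geometric sequence with ratio $e^{-\delta}$.

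(i) We have $\EE\xi=\delta+\beta e^{-\delta}=1$ and $\EE\zeta^2\le\delta^2+(1-\beta)\EE(E-\delta)^2\le3\delta^2$.

(ii) Let $G(\sigma)=\EE[\zeta;E\ge\sigma]$. This function vanishes at $0$, increases on $[0,\delta]$, and equals $(1-\beta)(1+\sigma-\delta)e^{-\sigma}$ for $\sigma\ge\delta$. So $0\le G(\sigma)\le\delta^2(1+\sigma)e^{-\sigma}$. By \eqref{eq-mu}, the left-hand side of (ii) is $\int G\dd\mu_t-M\int G\dd\sigma$, and the claim follows.

(iii) For every integer $j$, the function $u+\dot u$ agrees on $(t_j,t_{j+1})$ with a function $F$ that is $M$-concave on $[t_{j-1},t_{j+1}]$ and satisfies $F(t_j)=z(t_j)$ and $F(t_{j-1})\ge z(t_{j-1})$. For $j\ge1$ take $F=P_ju$ and use Lemma~\ref{lem-concave}. For $j\le0$ take $F=u+\dot u$, which is continuously differentiable at $0$. Hence, for $0<x<1$,
\[
(u+\dot u)(t_j+x\delta)\le(1+x)z(t_j)-xz(t_{j-1})+M\delta^2 .
\]
Write $E=(J-X)\delta$ with $J$ a positive integer and $0\le X<1$. By \eqref{eq-renewal},
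\[
u(t_n)\le\sum_{j\ge1}\omega_jz(t_{n-j})+M\delta^2,\qquad \omega_j=\EE[1+X;J=j]-\EE[X;J=j-1].
\]
These weights satisfy $\sum\omega_j=1$ and $\sum j\delta\omega_j=\EE E=1$, and for $j\ge2$ they are geometric with ratio $e^{-\delta}$. These three properties determine the sequence, so $\omega_j=\PP(\xi=j\delta)$.

(iv) The mean overshoot $\EE[\xi-s\mid\xi\ge s]$ is $1-\delta$ for $s=\delta$, and $\delta/(e^\delta-1)$ for larger grid points $s$. Both are at most one, and Wald's identity applies. \qed
\end{proof}

\begin{remark}
The $\omega_j$ are the weights of the two-step exponential Adams--Bashforth method \cite{cox}. The extrapolation in that method has a negative coefficient, but the accumulated weights form a probability distribution.
\end{remark}

\subsection{Error estimation for a single block}\label{ss-block}
\begin{proposition}\label{prop-block}
Under \eqref{eq-LM}, the error $\varepsilon(t)=\|u(t)-h(t)\|$ satisfies
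\begin{align}
\varepsilon(T)&\le\delta^2\big(4L+\tfrac92M\big)(1+T),\label{eq-crude}\\
\varepsilon(T)&\le C\delta^2K,\qquad\text{where } K=L\sqrt{1+T}+M(1+T).\label{eq-fine}
\end{align}
\end{proposition}
\begin{proof}
We have $z\le y+\varepsilon$ on $\RR$, and $\varepsilon=0$ on $(-\infty,0]$. As $y$ is $M$-concave,
\begin{equation}\label{eq-taylor}
z(s)\le\varepsilon(s)+y(\tau)+(s-\tau)\dot y(\tau)+\tfrac M2(s-\tau)^2\qquad(s,\tau\in\RR).
\end{equation}
Take $s=t_n-\xi$ and $\tau=t_n-E$. By Lemma~\ref{lem-clock} and $h\le u$,
\[
\varepsilon(t_n)\le\EE\,\varepsilon(t_n-\xi)+\delta^2(4L+2M)+\tfrac32M\delta^2+M\delta^2 .
\]
Iterating this and using Lemma~\ref{lem-clock}(iv) proves \eqref{eq-crude}. To prove \eqref{eq-fine}, we show that $a$ and $b$ are on average much smaller than their uniform bound.

\emph{Coupled clocks.} Let $(E_i,\xi_i)$ be independent copies of $(E,\xi)$, with natural filtration $(\mathcal F_i)$. Put
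\[
\tau_n=T-\sum_{i\le n}E_i,\qquad s_n=T-\sum_{i\le n}\xi_i,\qquad \nu=\min\{n:\tau_n\le0\text{ or }s_n\le0\}.
\]
Then $\nu\le T/\delta$ and $\EE\nu\le1+T$. The discrepancy $D=s_\nu-\tau_\nu=\sum_{i\le\nu}\zeta_i$ satisfies $\EE D^2\le3\delta^2(1+T)$. Let $\Pi_n=P(\tau_1)\cdots P(\tau_n)$ for $n<\nu$, with $\Pi_0=I$. Define
\[
(U_n,H_n,\Gamma_n,A_n)=
\begin{cases}
\Pi_n\big(u(s_n),\,h(\tau_n),\,\dot h(\tau_n),\,a(\tau_n)\big),&n<\nu,\\
\Pi_{\nu-1}\big(z(s_\nu),\,y(\tau_\nu),\,\dot y(\tau_\nu),\,0\big),&n\ge\nu.
\end{cases}
\]
For $1\le n\le\nu$ we have, almost surely,
\[
U_n\ge\Pi_{n-1}z(s_n),\qquad H_n=\Pi_{n-1}y(\tau_n),\qquad \Gamma_n=\Pi_{n-1}\dot y(\tau_n).
\]
So $H$ and $\Gamma$ are martingales by \eqref{eq-renewal}, and $U_n+M\delta^2(n\wedge\nu)$ is a submartingale by Lemma~\ref{lem-clock}(iii). Together with \eqref{eq-taylor}, this gives
\begin{equation}\label{eq-split}
u(T)-h(T)\le\EE\,\varepsilon(s_\nu)+\EE[D\Gamma_\nu]+\tfrac52M\delta^2(1+T).
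\end{equation}
If $s_\nu>0$, then $\tau_\nu\le0$ and $s_\nu\le D$. By \eqref{eq-crude}, the first term is therefore at most $C\delta^2(L+M)(1+\EE|D|)\le C\delta^2K$.

Let $B_i=\Pi_{i-1}b(\tau_{i-1})$ for $1\le i\le\nu$, and $B_i=0$ for $i>\nu$. The martingale property of $\Gamma$ and Lemma~\ref{lem-clock}(ii) yield
\begin{equation}\label{eq-cov}
\EE[D\Gamma_\nu]=\sum_{i\ge1}\EE[\zeta_i\Gamma_i;\,i\le\nu]\le\delta^2\sum_{i\ge1}\EE(A_{i-1}+B_i).
\end{equation}

\emph{The sum of the $B_i$.} For $t\le0$ we have $\dot y(t)=P_0Q_0f+tQ_0^2f$. Hence $\|\Gamma_n\|\le L(1+2O)$, where $O$ is the overshoot of the walk $(\tau_n)$ below zero. As $O$ is exponential with mean one, $\EE\|\Gamma_n\|^2\le16L^2$. Let $\nu_n=\EE(n\wedge\nu)$. By \eqref{eq-ab}, the martingale property and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-B}
\sum_{i\le n}\EE B_i=M\nu_n+\EE\Big[\Gamma_n\sum_{i\le n\wedge\nu}(E_i-1)\Big]\le M\nu_n+4L\sqrt{\nu_n}.
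\end{equation}
In particular $\sum_i\EE B_i\le4K$.

\emph{The sum of the $A_i$.} Integrating \eqref{eq-super} against $e^{-\sigma}$ and $\sigma e^{-\sigma}$ shows that
\[
\EE[A_i\mid\mathcal F_{i-1}]\le A_{i-1},\qquad \EE[E_iA_i\mid\mathcal F_{i-1}]\le B_i .
\]
Hence $\EE[E_iA_n]\le\EE[E_iA_i]\le\EE B_i$ for $i\le n$. Since $0\le A_n\le2L+M$ and $\nu_n\le n$, it follows from \eqref{eq-B} that
\[
n\,\EE A_n\le\sum_{i\le n}\EE B_i+(2L+M)\,\EE\Big|n-\sum_{i\le n}E_i\Big|\le6L\sqrt n+2Mn .
\]
So the terms with $0\le n\le\lceil T\rceil$ contribute at most $CK$ to $\sum_n\EE A_n$. Next, $A_n=0$ for $n>N$, where $N=\max\{n:\tau_n>0\}$ is Poisson with mean $T$. The remaining terms therefore contribute at most $(2L+M)\EE(N-T)_+\le(2L+M)\sqrt T$. Inserting these estimates into \eqref{eq-cov} and \eqref{eq-split} proves \eqref{eq-fine}. \qed
\end{proof}

\subsection{Upper bound for the error}
\begin{theorem}\label{thm-exp}
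For $\delta\le1$ we have $\Eexp(\delta,T)\le13\,\delta^2(1+T)$. For $\delta\le1/100$ we have $\Eexp(\delta,T)\le C\delta^2\log(2+T)$.
\end{theorem}
\begin{proof}
We may assume $0\le f\le1$. The first bound is \eqref{eq-crude} with $L=1$ and $M=2$. It implies the second for $T\le2$.

For $T>2$, take a grid point $S_0\in[1,2]$ and cut $[0,T]$ at $S_0,2S_0,4S_0,\dots$ Every block after the first has the form $[S,S']$ with $1\le S<S'\le2S$. By Proposition~\ref{prop-liyau}, the method restarted from $u(S)$ satisfies \eqref{eq-LM} with $L=3/\sqrt S$ and $M=2/S$. So \eqref{eq-fine} gives $\|u(S')-\low T_{S'-S}u(S)\|\le C\delta^2$. The operators $\low T_t$ are non-expansive, so the total error is at most the sum of the errors of the blocks. \qed
\end{proof}

\begin{remark}
In Example~1 of \cite{skulj20} we have $\lambda\le0.91$, $T=1$ and $\|f\|_v=2.7$. The first bound guarantees an error below $0.001$ with $236$ exponential steps, without examining any normal cone. The estimate given there for the linear method is at least $1490$ steps.
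\end{remark}

\section{Error estimation for the linear method}\label{s-lin}
The linear method replaces the Poisson clock by one that rings with probability $\delta$ in each step. We obtain this clock from a Poisson process whose speed is adjusted along the way, so that both clocks finish at almost the same moment. The adjustment is paid for in relative entropy. This is a coupling by change of measure, in the spirit of \cite{arnaudon}. Changes of time and of measure have also been used to prove regularity of value functions of jump processes \cite{jing}.

\begin{theorem}\label{thm-lin}
For $\delta\le1/10$ we have $\Elin(\delta,T)\le\delta\big(2+\tfrac32\sqrt{\log(1+T)}\big)$.
\end{theorem}
\begin{proof}
Let $0\le f\le1$ and $n=T/\delta$. Under $\PP$, let $N$ be a Poisson process of rate one, whose points we call rings. A \emph{strategy} chooses at the $j$-th ring a matrix $P^{(j)}\in\pset$, as a Borel function of the first $j$ ring times. Its payoff at time $t$ is $F(t)=P^{(1)}\cdots P^{(N(t))}f$. Iteration of \eqref{eq-volterra} gives
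\begin{equation}\label{eq-rep-h}
h(T)=\min\EE F(T),
\end{equation}
where the minimum is over strategies. It is attained by using $P(T-t)$ at a ring at time $t\le T$.

\emph{Cells.} Let $\delta'=-\log(1-\delta)$ and $R_i=1+T-t_i$. Start from $\Theta_0=0$ and $\kappa_1=1$. For $i=1,\dots,n$, the $i$-th cell begins at $\Theta_{i-1}$. It ends at the next ring or at $\Theta_{i-1}+\kappa_i\delta'$, whichever comes first. Call this time $\Theta_i$, let $I_i$ indicate that it is a ring, and set
\[
\Lambda_i=\frac{\Theta_i-\Theta_{i-1}}{\kappa_i},\qquad Z_i=\frac{\Lambda_i-\delta}{R_i},\qquad \kappa_{i+1}=\kappa_i(1-Z_i).
\]
We have $|Z_i|\le\delta$. The quantity $\Theta_i+\kappa_{i+1}R_i$ does not depend on $i$. So the stopping time $\Theta=\Theta_n$ satisfies $\Theta-T=1-\kappa_{n+1}$.

Let $\PP'$ be the law under which the rings have intensity $1/\kappa_i$ in the $i$-th cell, and intensity one after $\Theta$. Its density with respect to $\PP$ is $\prod_i\kappa_i^{-I_i}e^{(\kappa_i-1)\Lambda_i}$. Under $\PP'$, the pairs $(\Lambda_i,I_i)$ are independent copies of $(\min\{E,\delta'\},1_{E\le\delta'})$. Therefore
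\[
\EE'I_i=\EE'\Lambda_i=\delta,\qquad \EE'(\Lambda_i-\delta)^2\le\EE'(\Lambda_i-\delta')^2\le\delta'^3/3\le\delta^3/2 .
\]
By the recursion for $v$, the process $P^{(1)}\cdots P^{(N(\Theta_i))}v(T-t_i)$ is a $\PP'$-submartingale. It is a martingale if a ring in cell $i$ is answered by a minimizer for $v(T-t_i)$. Thus
\begin{equation}\label{eq-rep-v}
v(T)=\min\EE'F(\Theta),
\end{equation}
over the same strategies as in \eqref{eq-rep-h}.

\emph{Comparison.} Under $\PP'$ the $Z_j$ are independent and centred, so $\EE'\kappa_i=1$. We use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. The relative entropy of $\PP'$ with respect to $\PP$ is
\begin{align*}
\delta\sum_{i=1}^n\EE'[\kappa_i-1-\log\kappa_i]&\le\sum_{j=1}^n(R_j-1)\,\EE'Z_j^2\le\frac{\delta^3}2\sum_{j=1}^n\frac{R_j-1}{R_j^2}\\
&\le\frac{\delta^2}2\sum_{j=1}^n\frac{\delta}{R_{j-1}}\le\frac{\delta^2}2\log(1+T).
\end{align*}
By Pinsker's inequality, the total variation distance $d$ between the two laws is at most $\frac\delta2\sqrt{\log(1+T)}$. Further, $\sum_j\EE'Z_j^2\le\frac12\delta^3(1+1/\delta)$, and hence
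\[
\EE'(\Theta-T)^2=\prod_j(1+\EE'Z_j^2)-1\le\delta^2 .
\]
Let $\rho=\min\{1,|\Theta-T|\}$, so that $\EE\rho\le\delta+d$. Under $\PP$, the expected number of rings between the stopping times $\Theta\wedge T$ and $(\Theta\wedge T)+\rho$ is $\EE\rho$. So
\[
\PP\big(N(\Theta)\ne N(T)\big)\le\EE\rho+\PP(\rho=1)\le2(\delta+d).
\]
For every strategy we obtain $\|\EE F(T)-\EE'F(\Theta)\|\le2\delta+3d$. The claim follows from \eqref{eq-rep-h} and \eqref{eq-rep-v}. \qed
\end{proof}

Both errors are at most one, so the upper bounds of Theorem~\ref{thm-main} are proved.

\section{Examples}\label{s-ex}
In the first two examples, $\delta\le1/100$ and $T\ge2$. We specify a model by listing the allowed \emph{moves} from each state. The corresponding row set of $\pset$ is the convex hull of the point masses at the targets of these moves, so $\qset$ is polyhedral.

\subsection{Building blocks}
Let $g=(g(0),g(1),\dots)$ be an eventually constant sequence, and let $Sg=(g(1),g(2),\dots)$ be its shift. Write
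\[
\hat g(t)=\sum_{j\ge0}g(j)p_j(t),\qquad p_j(t)=e^{-t}t^j/j!\,.
\]
Then $\frac{\rm d}{{\rm d}t}\hat g=\widehat{Sg}-\hat g$. Take the finitely many shifts of a sequence as states, with the single move $g\to Sg$ and the gamble $f(g)=g(0)$. The solution of \eqref{eq-ode} at state $g$ is then $\hat g$.

We need bounded sequences whose transforms are non-negative and have a double zero at a prescribed time $a\ge1$. Let $\phi\ge0$ be smooth with compact support. Put $\epsilon=a^{-1/2}$, $x_j=\epsilon(j-a)$, and
\[
w^a(j)=\frac{j(j-1)\phi(x_{j-2})-2aj\,\phi(x_{j-1})+a^2\phi(x_j)}a .
\]
This sequence has finite support. From $jp_j=tp_{j-1}$ we get
\begin{equation}\label{eq-well}
\hat w^a(t)=\frac{(t-a)^2}a\sum_{j\ge0}\phi(x_j)p_j(t)\ge0 .
\end{equation}
Substituting $j=a+x_j/\epsilon$ shows that $w^a(j)=\psi_a(x_j)$, where
\begin{multline}\label{eq-psi}
\psi_a(x)=(x^2-1-\epsilon x)\,\phi(x-2\epsilon)-2x\,\frac{\phi(x-\epsilon)-\phi(x-2\epsilon)}\epsilon\\
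+\frac{\phi(x)-2\phi(x-\epsilon)+\phi(x-2\epsilon)}{\epsilon^2}.
\end{multline}
We fix a smooth $\chi\colon\RR\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$.

\subsection{Example 1: the exponential method}
In this example the minimizing move is the best one at the grid point, but deteriorates during the step.

\begin{proposition}
The lower bound in \eqref{eq-main-exp} holds.
\end{proposition}
\begin{proof}
Let $a_0$ be the first grid point in $[1,\infty)$, and let $a$ range over the grid points in $[a_0,T)$. For $t=a+d$ with $d\ge0$, Jensen's inequality gives
\[
\frac1a\sum_j\frac{p_j(t)}{1+x_j^2}\ge\frac1{2a+d+d^2}\ge\frac1{4\max\{a,d^2\}}.
\]
Take $\phi(x)=\chi(x/R)/(1+x^2)$. For $R$ large enough, \eqref{eq-well} yields
\begin{equation}\label{eq-depth}
\hat w^a(t)\ge\tfrac16\min\{1,(t-a)^2/a\},\qquad a\le t\le T .
\end{equation}
The functions $(1+x^2)\phi$, $(1+|x|)\phi'$ and $\phi''$ are bounded uniformly in $R\ge1$. So $|w^a|\le C$ by \eqref{eq-psi}. Put
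\[
\gamma(t)=\tfrac1{50}\min\{\delta^2,1/\log T\}\log(t/a_0),\qquad g^a=\gamma(a)+w^a .
\]
The model consists of the shift chains of all the $g^a$ and one further state $*$. From $*$ one may stay, or move to any $g^a$. Let $f(*)=\gamma(T)/2$. Then $\|f\|_v\le C$. Since staying is allowed, $h_*(T)\le\gamma(T)/2$.

The method is exact on the shift chains. We claim that $u_*(t)>\gamma(t)$ at all grid points $t\in[a_0,T]$. As $f(*)>0$ and all $\hat g^a$ are non-negative, $u_*(a_0)>0=\gamma(a_0)$.

Suppose the claim holds at $t<T$. We have $\hat g^t(t)=\gamma(t)$. For $a>t$ we have $\hat g^a(t)\ge\gamma(a)>\gamma(t)$. For $a<t$ we have $t-a\ge\delta$, and therefore
\[
\gamma(t)-\gamma(a)\le\tfrac1{50}\min\{1,\delta^2(t-a)/a\}<\hat w^a(t)
\]
by \eqref{eq-depth}, so again $\hat g^a(t)>\gamma(t)$. The unique minimizing row at $*$ is thus the move to $g^t$. It follows that
\[
u_*(t+\delta)>\gamma(t)+\int_0^\delta e^{-(\delta-\sigma)}\hat w^t(t+\sigma)\dd\sigma\ge\gamma(t)+\frac{e^{-\delta}\delta^3}{18t}\ge\gamma(t+\delta).
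\]
This proves the claim. The error at $*$ is at least $\gamma(T)/2\ge c\min\{1,\delta^2\log T\}$. \qed
\end{proof}

\subsection{Example 2: the linear method}
We now take $\phi=\chi$ and regard $w^a$ as a bet on the number of remaining rings. By \eqref{eq-well}, adding it to the payoff never lowers the expectation under the Poisson clock. Under the clock of the linear method, it does.

\begin{lemma}\label{lem-bet}
Let $a\ge1$ be a grid point, and let $N$ be binomial with parameters $a/\delta$ and $\delta$. Then $-2\delta\le\EE\,w^a(N)\le-\delta/2$.
\end{lemma}
\begin{proof}
Let $q_j=\PP(N=j)$ and $\eta=\delta/(1-\delta)$. Then $(j+1)q_{j+1}=\alpha_jq_j$, where $\alpha_j=a-\eta(j-a)$. Hence
\[
\EE\,w^a(N)=\sum_j\chi(x_j)q_j\frac{(\alpha_j-a)^2-\eta\alpha_j}a=-\eta\sum_j\chi(x_j)q_j\big(1-\eta(x_j^2+\epsilon x_j)\big).
\]
On the support of $\chi$ we have $\eta|x^2+\epsilon x|\le12/99$. By Chebyshev's inequality, $3/4\le\sum_j\chi(x_j)q_j\le1$. \qed
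\end{proof}

We place one bet on each dyadic time scale. The gains from $r$ bets add up, whereas their total payoff is typically only of size $\sqrt r$.

\begin{proposition}
The lower bound in \eqref{eq-main-lin} holds.
\end{proposition}
\begin{proof}
Let $r=\min\{\lfloor\log_2T\rfloor,\lfloor\delta^{-2}\rfloor\}$, and let $K$ be an absolute constant, chosen below.

\emph{The model.} A state is a pair $(g,l)$, where $g$ is a finitely supported sequence and $0\le l\le r$. The move to $(Sg,l)$ is always allowed. For each grid point $a\in[1,T]$, the \emph{bet} leading to $(Sg+w^a,l+1)$ is allowed if $l<r$ and $\sup|Sg+w^a|\le K\sqrt r$. We keep the finitely many states that are reachable from $o=(0,0)$, and put $f(g,l)=g(0)$. Then $\|f\|_v\le2K\sqrt r$. By \eqref{eq-well}, the functions $h_{(g,l)}=\hat g$ solve \eqref{eq-ode}. In particular, $h_o(T)=0$.

\emph{A strategy.} Let each of the $T/\delta$ steps ring independently with probability $\delta$. Starting from $o$, make one allowed move at each ring. As in \eqref{eq-rep-v}, $v_o(T)$ is at most the expected final value of $f$ under any non-anticipating rule.

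For $1\le i\le r$, put $\sigma_i^2=2^{r-i}$. Window $i$ consists of the steps after which the remaining time lies in $[\sigma_i^2,2\sigma_i^2)$. It contains a ring with probability at least $1-(1-\delta)^{1/\delta-1}>0.6$. At its first ring, let $a_i$ be the remaining time and $n_i$ the number of rings so far, including this one. We place the bet $w^{a_i}$ if it is allowed. All other moves are plain shifts.

Let $N$ be the total number of rings. The final value of $f$ is the sum of $w^{a_i}(N-n_i)$ over the bets placed. By Lemma~\ref{lem-bet},
\begin{equation}\label{eq-gain}
v_o(T)\le-\frac\delta2\,\EE[\text{number of bets placed}].
\end{equation}

\emph{Most bets are allowed.} Let $m_i=n_i+a_i$ and $g_i(x)=\psi_{a_i}((x-m_i)/\sqrt{a_i})$, so that $g_i(n_i+j)=w^{a_i}(j)$. If window $i$ has no ring, put $g_i=0$. By \eqref{eq-psi}, $g_i$ is bounded by $C$, has Lipschitz constant at most $C/\sigma_i$, and vanishes for $|x-m_i|>8\sigma_i$. Every attempted bet is allowed provided that
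\[
\Sigma=\max_{l\le r}\,\sup_{x\in\RR}\Big|\sum_{i\le l}g_i(x)\Big|
\]
is at most $K\sqrt r$. The variable $\Sigma$ does not depend on $K$. We show that $\EE\Sigma\le C\sqrt r$.

Let $X$ be the maximum of $|N-m_i|/\sigma_i$ over the windows with a ring, or zero if there are none. Then $\EE X^2\le2r$. Fix $x$. The indices with $\sigma_i\ge|x-N|$ form an initial segment, and the sum of $|g_i(x)-g_i(N)|$ over them is at most $C$. Any other index with $g_i(x)\ne0$ satisfies $\sigma_i<|x-N|\le(8+X)\sigma_i$, and there are at most $C(1+X)$ of these. Therefore
\begin{equation}\label{eq-Sigma}
\Sigma\le\max_{l\le r}\Big|\sum_{i\le l}g_i(N)\Big|+C(1+X).
\end{equation}

Let $\mathcal G_i$ be generated by the steps up to the end of window $i$. Here $\mathcal G_0$ is generated by the steps before window $1$, and $\mathcal G_i$ by all steps if $i>r$. We decompose
\[
g_i(N)=\EE[g_i(N)\mid\mathcal G_{i-1}]+\sum_{p\ge0}d_{i,p},
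\]
where $d_{i,p}=\EE[g_i(N)\mid\mathcal G_{i+p}]-\EE[g_i(N)\mid\mathcal G_{i+p-1}]$. By Lemma~\ref{lem-bet}, the first term is at most $2\delta$ in absolute value.

We have $\EE d_{i,p}^2\le C2^{-p}$. For $p=0$ this holds because $g_i$ is bounded. For $p\ge1$, the function $g_i$ is $\mathcal G_{i+p-1}$-measurable, and the conditional variance of $N$ given $\mathcal G_{i+p-1}$ is at most $2^{2-p}\sigma_i^2$, so the Lipschitz bound applies. For fixed $p$, the $d_{i,p}$ are martingale differences in $i$. Doob's inequality gives
\[
\EE\max_{l\le r}\Big|\sum_{i\le l}g_i(N)\Big|\le2\delta r+C\sqrt r\sum_{p\ge0}2^{-p/2}\le C\sqrt r,
\]
because $\delta\sqrt r\le1$. With \eqref{eq-Sigma}, this proves $\EE\Sigma\le C\sqrt r$.

Choose $K$ so that $\PP(\Sigma>K\sqrt r)\le0.1$. The expected number of bets placed is then at least $r/2$. By \eqref{eq-gain},
\[
\frac{h_o(T)-v_o(T)}{\|f\|_v}\ge\frac{\delta\sqrt r}{8K}\ge c\min\{1,\delta\sqrt{\log T}\}.
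\]
This proves the proposition, and completes the proof of Theorem~\ref{thm-main}. \qed
\end{proof}

\subsection{Example 3: arbitrary methods}
Finally, consider any deterministic method that learns about $\qset$ only by submitting gambles $g$, possibly adaptively, and receiving some $Q\in\qset$ with $Qg=\low Qg$. All other computation is free. We adapt the classical adversary argument for the quadrature of convex functions, where the deterministic rate is also $n^{-2}$ (see \cite{novak}).

\begin{proposition}
If such a method uses at most $n\ge1$ minimizations, its worst-case error is at least $c/n^2$, already for $m=4$, $T=1$ and $\|f\|_v=1$.
\end{proposition}
\begin{proof}
Take the states $0,1,2,*$, with the moves $2\to1$, $1\to0$, $0\to0$, and let $f=1_{\{1\}}$. From $*$ the chain moves to $1,2,0$ with probabilities $q_1,q_2,1-q_1-q_2$, where $q$ ranges over a convex set $\mathcal D$. Then $h_1(t)=e^{-t}$, $h_2(t)=te^{-t}$, and
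\[
h_*(1)=e^{-1}\int_0^1\min_{q\in\mathcal D}(q_1+tq_2)\dd t .
\]
Let $\mathcal D$ be the disc with centre $(\frac14,\frac14)$ and radius $\frac14$, and answer the queries with extreme points $\frac14(1-\cos\varphi_i,1-\sin\varphi_i)$. The same answers are valid when $\mathcal D$ is replaced by their convex hull, so the method has the same output for both models.

At $t=\tan\varphi$ the two integrands differ by at least $\frac14\min_i(1-\cos(\varphi-\varphi_i))$. On at least half of $[0,\pi/4]$, the angle $\varphi$ is at distance at least $\pi/(16n)$ from all the $\varphi_i$. The two values of $h_*(1)$ therefore differ by at least $c/n^2$. \qed
\end{proof}

By Theorem~\ref{thm-exp}, the exponential method on the uniform grid has error at most $26/n^2$ at $T=1$. It is thus optimal in this class up to a constant factor.

\section{Concluding remarks}
The two grid methods use the same number of minimizations per step, yet the worst-case error of the exponential method is of the order of the square of that of the linear method. This advantage does not require the solution to remain in a normal cone. It comes from the concavity of $\low Q$, which makes all changes of the minimizer bend the solution in the same direction. Neither method converges uniformly over all models and all horizons, but the horizon enters only through its logarithm.

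The bound in Theorem~\ref{thm-lin} and the first bound in Theorem~\ref{thm-exp} are explicit, and can be used directly to choose a step. We have not tried to find a small constant for the logarithmic bound in Theorem~\ref{thm-exp}. The number of states in Examples~1 and~2 grows with $T$, and we leave open whether the logarithms can be removed when the number of states is fixed.

\end{document}
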